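# Local axioms for satisfaction in societies with mediators: two lower bounds and a matching axiomatization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an opinion leader-follower through mediators (OLFM) system, actors are arranged in layers, adopt any unanimous opinion of their predecessors, and then vote by majority. For two layers, the satisfaction score has an axiomatization based on comparing two systems that differ in one edge. We determine what is needed for arbitrarily many layers.

We consider *local axioms*. These are scale-invariant conditions, of any logical form, on the excess scores of some actors. Their hypotheses refer only to the layers of those actors and to the edges incident with them. Even together with anonymity, the dictator property and normalization, local axioms on boundedly many actors cannot characterize satisfaction if they vary only one edge. Neither can they if they compare at most three systems. Both bounds are attained: we characterize satisfaction by normalization and local axioms that involve at most four actors, two edges and four systems.

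## 1 Introduction

The two-step flow theory of communication [4] describes a society in which a few opinion leaders shape the choices of their followers. Van den Brink, Rusinowska and Steffen [2,3] formalized it as a voting model, the *OLF systems*. They measured the position of an actor by its *satisfaction*, the number of profiles of initial opinions in which the outcome agrees with the actor's own initial opinion. For followers who yield only to unanimous leaders, they axiomatized this score [3]. Their central axioms are in the spirit of Myerson's fairness [7]: when one edge is added, two actors gain equal or opposite amounts.

Riquelme [8] added *mediators*, who both receive and exert influence, and obtained the *OLFM systems*. He proposed an axiomatization of the same kind for them, and asked how far such axiomatizations can be extended. Subsequent work of Molinero, Riquelme and Serna [6] studies the computational complexity of the score. We know of no earlier lower bound on the form that its axioms must take.

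One of the axioms in [8] is not satisfied by satisfaction (Example 1). It is natural to try to repair it, perhaps with inequalities, with other coefficients, or by bringing in all the ancestors of a mediator. We show that no repair of this kind works, and we determine exactly how much more is required. The results concern the *local axioms* of Definition 3, which are invariant under rescaling and do not inspect the rest of the society.

- **One edge is not enough, already for three layers.** This holds even for axioms that see the whole structure of, and all the scores in, a bounded number of connected components (Theorem 2).
- **Three systems are not enough.** This holds for axioms on a bounded number of actors, however they rewire the edges among those actors (Theorem 3).
- **Two edges and four systems are enough,** together with normalization, for any number of layers and any degrees (Theorem 5).

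Section 2 recalls the model. Section 3 defines local axioms and prepares the tools for the lower bounds, which are proved in Section 4. Section 5 gives the axiomatization, and Section 6 lists what remains open.

## 2 OLFM systems and satisfaction

We write $P(j)$ and $S(j)$ for the sets of predecessors and successors of an actor $j$ in a digraph. Decisions are $+1$ or $-1$. Components, neighbours, paths and cycles refer to the underlying undirected graph unless we say otherwise. The bracket $[\,\cdot\,]$ is $1$ if its content is true and $0$ otherwise.

**Definition 1 ([8]).** An *OLFM system*, or simply a *system*, is a digraph $G=(V,E)$ with an odd number $n$ of actors, partitioned into layers $L_1,\dots,L_\ell$. Every edge goes from a layer to the next one, and $L_1$ is the set of actors without predecessors. An *OLF system* is a system with at most two layers.

Given initial decisions $x\in\{\pm1\}^V$, the final decisions are computed layer by layer:
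$$c_j=\begin{cases}\sigma&\text{if }P(j)\ne\emptyset\text{ and }c_a=\sigma\text{ for all }a\in P(j),\\ x_j&\text{otherwise.}\end{cases}$$
The collective decision is $C_G(x)=\operatorname{sign}\sum_j c_j$.

We call the actors of $L_1$ *sources*; they are the opinion leaders and the independent actors. An actor with exactly one predecessor is a *relay* of that predecessor.

**Definition 2.** A *score* $f$ assigns a real number $f_G(u)$ to each actor $u$ of each system $G$. The *satisfaction score* is
$$\mathrm{Sat}_G(u)=|\{x: C_G(x)=x_u\}|=2^{n-1}+\frac12\sum_x x_u\,C_G(x).\tag{1}$$

We call $f_G(u)-2^{n-1}$ the *excess* of $u$. For Sat, the excess is the Banzhaf value [8]. We refer to the following as the *global properties*.

- **Anonymity:** $f$ is invariant under isomorphisms of systems.
- **Dictator property:** if $S(u)=V\setminus\{u\}$, then $f_G(u)=2^n$.
- **Normalization:** $\sum_u f_G(u)=\sum_x|\{u:C_G(x)=x_u\}|$.

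**Theorem 1 ([3]).** *On OLF systems, Sat is the only score that satisfies symmetry, the dictator property, dictated independence, equal gain, opposite gain, horizontal neutrality and normalization.*

Symmetry, equal gain and horizontal neutrality are recalled in Definition 4. Dictated independence says that a relay has the same score in all systems on $V$ in which it is a relay. Opposite gain says that an edge from a source to an independent actor leaves the sum of their scores unchanged. Our proofs do not use Theorem 1.

**Example 1.** Property 5b of [8] requires an edge from any actor $i$ to an independent actor $j$ to change their scores by the same absolute amount. Take five actors $b,i,j,p,q$ and the single edge $(b,i)$. Actor $j$ is pivotal exactly when $x_p=x_q=-x_b$, so $\mathrm{Sat}(j)=20$. After adding $(i,j)$ we have $\mathrm{Sat}(j)=16$, whereas $\mathrm{Sat}(i)=16$ in both systems. Thus Theorems 3 and 4 of [8] do not hold as stated.

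## 3 Local axioms

A lower bound needs some restriction on the axioms, since "$f=\mathrm{Sat}$" is an axiom that varies no edge at all.

**Definition 3.** A *comparison* $(G_1,\dots,G_p;U)$ consists of distinct systems on one set $V$ and a subset $U\subseteq V$, such that the systems differ only in edges with both ends in $U$. Its *pattern* records $U$ and, for each $G_i$, the layers of the actors of $U$ and all edges with at least one end in $U$. The *table* of a score $f$ in the comparison is
$$\big(f_{G_i}(u)-2^{n-1}\big)_{1\le i\le p,\ u\in U}.$$

A *local axiom* specifies a class of patterns and, for each of them, a set of admissible tables that is closed under multiplication by positive numbers. It *applies* to the comparisons with those patterns. A score satisfies the axiom if its table is admissible in every such comparison.

We measure an axiom by the suprema of four quantities over the comparisons to which it applies:

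- its *order*, the number of edges that belong to some but not all of the $G_i$;
- its *arity*, the number $p$;
- its *size*, the number $|U|$;
- its *width*, the largest number of components of one $G_i$ that meet $U$.

The sets of admissible tables are otherwise arbitrary. They may be described by equations, inequalities or disjunctions, with coefficients that depend on the pattern. The width is at most the size, but an axiom of width one may involve an entire component.

Symmetry is a local axiom of order zero. All the edge-addition properties of [3,8] are local axioms of order one, arity two and size at most three. Dictated independence follows from the local axiom that relays have excess zero. Hence, on OLF systems, the global properties and local axioms of order one and arity two characterize Sat.

### 3.1 Perturbing the score

Fix a comparison and a set $W\supseteq U$ that is closed under taking successors. The final decisions on $Z=V\setminus W$ depend only on the initial decisions on $Z$, and they are the same in all the $G_i$. A *scenario* is a vector $z\in\{\pm1\}^Z$ that occurs as the final decisions on $Z$. Let $\pi(z)\ge1$ be the number of initial vectors on $Z$ that produce it.

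For $x\in\{\pm1\}^W$, let $c^i(x,z)$ be the resulting final vector on $W$ in $G_i$. Define
$$T_z(i,u)=\sum_{x\in\{\pm1\}^W}x_u\operatorname{sign}\Big(\sum_{a\in Z}z_a+\sum_{j\in W}c^i_j(x,z)\Big).$$
By (1), the table of Sat is $\frac12\sum_z\pi(z)T_z$. Reversing all decisions shows that $\pi(-z)=\pi(z)$ and $T_{-z}=T_z$. Let $\mathcal T_W$ be the linear span of the tables $T_z$.

Now let $G^*$ be a system, and let $\delta$ be a rational-valued function on its actors that is invariant under automorphisms. Extend $\delta$ to an anonymous score by transporting it to the copies of $G^*$ and setting it to zero on all other systems. Call a comparison *flexible* if the array $(\delta_{G_i}(u))$ belongs to $\mathcal T_W$ for some $W$. A comparison that contains no copy of $G^*$ is trivially flexible.

**Lemma 1.** *There is an $\varepsilon>0$ such that $f=\mathrm{Sat}+\varepsilon\delta$ satisfies every local axiom that is satisfied by Sat and applies only to flexible comparisons.*

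*Proof.* Up to isomorphism, only finitely many comparisons contain a copy of $G^*$. So for a small rational $\varepsilon>0$, the table of $f$ in every flexible comparison has the form $\sum_z\lambda(z)T_z$ with all $\lambda(z)$ positive and rational. We show that this is a positive multiple of the table of Sat in another comparison with the same pattern. The construction uses the standard device of encoding several equations in one subset-sum equation.

After rescaling, each $\lambda(z)/\pi(z)$ is an integer that is at least $3$. List the scenarios as $z^1,\dots,z^r$ with these multiplicities. Number the actors of $Z$ as $1,\dots,|Z|$, and put $\chi(z)=\sum_a2^az_a$. The map $\chi$ is injective and takes even values. Choose an even integer $M>n$ and a large integer $Q$, and define the positive integers
$$\omega_t=M\big(Q-\chi(z^t)/2\big)\quad(1\le t\le r),\qquad \omega_0=\sum_{t=1}^r\omega_t-2MQ .$$

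In every $G_i$, attach $M2^a$ new relays to each $a\in Z$. Also add new sources $b_0,\dots,b_r$, and attach $\omega_t-1$ new relays to $b_t$. The number of actors remains odd, and the pattern is unchanged.

Suppose that $x_{b_0}=1$, that the scenario is $z$, and let $I=\{t\ge1:x_{b_t}=1\}$. The votes of the new actors add up to
$$M\Big(\chi(z)-\sum_{t\in I}\chi(z^t)+2(|I|-1)Q\Big).$$
For large $Q$, this is zero exactly when $I=\{t\}$ and $z=z^t$ for some $t$. Otherwise its absolute value exceeds $n$. The outcome then does not depend on the initial decisions on $W$, and the contribution to the table is zero. The case $x_{b_0}=-1$ is symmetric. Hence the new table of Sat is a positive multiple of
$$\sum_t\pi(z^t)T_{z^t}=\sum_z\lambda(z)T_z .\qquad\square$$

### 3.2 Generating polynomials

Let $|y|$ denote the number of entries $+1$ of a vector $y$. For a scenario $z$ and $u\in W$, put
$$\Phi^z_{i,u}(s)=\sum_{x\in\{\pm1\}^W}x_u\,s^{|c^i(x,z)|}.$$
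Call $z$ *adjustable* if, for each $\theta\equiv|W|+1\pmod 2$ with $|\theta|\le|W|+1$, some scenario has sum $\theta$ and agrees with $z$ on the predecessors of $W$.

**Lemma 2.** *If $z$ is adjustable, then the table $(\Lambda(\Phi^z_{i,u}))_{i,\,u\in U}$ belongs to $\mathcal T_W$ for every real linear functional $\Lambda$ on polynomials.*

*Proof.* As $\theta$ varies, the functions $m\mapsto\operatorname{sign}(\theta+2m-|W|)$ span all functions on $\{0,\dots,|W|\}$, including $m\mapsto\Lambda(s^m)$. $\square$

A *marking* is a vector $\sigma\in\{0,\pm1\}^W$ that vanishes on sources. An actor $j$ is *marked* if $\sigma_j\neq0$. A vector $y\in\{\pm1\}^W$ is *compatible* with $\sigma$ in $G_i$ if every predecessor of every marked actor $j$ has value $\sigma_j$ in $(y,z)$.

**Lemma 3.** *Put $\xi_u=y_u$ if $\sigma_u=0$, and $\xi_u=-\sigma_u$ otherwise. Then*
$$\Phi^z_{i,u}(s)=\sum_{\sigma}\ \sum_{y\text{ compatible}}\xi_u\,s^{|y|}\prod_{j\text{ marked}}\sigma_jy_j .\tag{2}$$

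*Proof.* Fix $y$. The condition $c^i(x,z)=y$ constrains each $x_j$ separately. For $\tau=\pm1$, let $I_\tau$ be $1$ if $P(j)$ is nonempty and has constant value $\tau$ in $(y,z)$, and $0$ otherwise. The number of permitted values of $x_j$ is $1+\sum_\tau\tau y_jI_\tau$. The sum of these values is $y_j+\sum_\tau(-\tau)\,\tau y_jI_\tau$. Use the second expression for $j=u$ and the first for all other $j$, and expand the product. $\square$

We also need a classical fact, often attributed to Hajós.

**Lemma 4.** *A Laurent polynomial with at most $t$ terms and a nonzero root of multiplicity at least $t$ is zero.*

*Proof.* Apply $(s\,\frac{d}{ds})^m$ for $0\le m<t$ and evaluate at the root. This gives a Vandermonde system for the values of the terms. $\square$

## 4 Lower bounds for OLFM systems

### 4.1 Axioms that vary one edge

**Theorem 2.** *For every $k\ge1$ there is a score $f\ne\mathrm{Sat}$ that satisfies the global properties and every local axiom of order at most one and width at most $k$ that Sat satisfies. It differs from Sat only on the copies of one three-layer forest. The statement remains true when only systems with at most three layers are considered.*

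*Proof.* Let $d=2(k+68)^2$, and choose an odd $N\ge(k+63)(d+2)+3$. A *star* consists of a *centre* and $d$ leaders that point to it. The system $G^*$ consists of $N$ disjoint stars and two *roots* $v,w$ in the third layer. The predecessors of $v$ are $21$ of the centres, and those of $w$ are $42$ other centres. The number of actors is odd.

Set $\delta(v)=1$, $\delta(w)=-1$, and $\delta=0$ elsewhere. Then $\mathrm{Sat}+\varepsilon\delta$ has the global properties. By Lemma 1, it suffices to prove flexibility for a comparison in which $G_1=G^*$, the set $U$ meets at most $k$ components of $G^*$, and $G_2$, if present, differs from $G^*$ in one edge $e$.

An edge into a leader would destroy the layering, because its centre has other leaders. Any other added edge preserves all directed paths from sources, and so preserves the layers. Thus $e$ goes from a leader to a centre or from a centre to a root.

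Let $W$ be the union of the components of $G^*$ that meet $U\cup\{v,w\}$. It contains $h\le k+63$ stars, and the polynomials $\Phi_{i,u}$ do not depend on the scenario. There are at least $|W|+1$ stars outside $W$, and each can have vote sum $+1$ or $-1$. So all scenarios are adjustable.

By Lemma 2, we need a linear functional that takes the value $\delta_{G_i}(u)$ on each $\Phi_{i,u}$. It exists if every linear relation
$$\sum_{i}\sum_{u\in W}\lambda_{i,u}\Phi_{i,u}=0\tag{3}$$
satisfies $\lambda_{1,v}=\lambda_{1,w}$. Expand (3) by Lemma 3. We show that the relation survives two restrictions on the markings.

*Step 1: all centres are marked.* An unmarked centre has at least $d-2$ leaders other than $u$ and the tail of $e$. Their values are unconstrained, so the contribution of such a marking is divisible by $(1+s)^{d-2}$.

If all centres are marked, $m$ of them positively, the contribution is $s^{dm}$ times a Laurent polynomial with exponents in $[-1,h+3]$. These contributions involve at most $(h+1)(h+5)\le d-2$ monomials in all. By Lemma 4 they satisfy (3) on their own. The exponent ranges for different $m$ are disjoint, so we may replace $s^{dm}$ by $\eta^m$, where $\eta$ is a new variable.

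*Step 2: $\sigma_v=-1$ and $\sigma_w=1$.* A marked centre whose value is unconstrained contributes a factor $s-1$. Cancel this common factor for every centre, other than the tail of $e$, that has no successor in $G^*$. The terms in which a root is unmarked are then still divisible by $(s-1)^{20}$.

When both roots are marked, the exponent of $s$ lies in
$$21\,[\sigma_v=1]+42\,[\sigma_w=1]+\{-1,0,1,2,3\}.$$
These four sets are disjoint and contain $20$ exponents in total. Apply Lemma 4 to the coefficient of each power of $\eta$. It follows that (3) holds for the terms with $\sigma_v=-1$ and $\sigma_w=1$ alone.

*Step 3: the remaining terms.* Consider first the sum of these terms for $G^*$, with $\xi_u$ omitted. It is a product of the following factors.

- The mark of each centre, together with the values of its leaders, gives $\eta-1$.
- The value of a centre gives $-1$ if it precedes $v$, gives $s$ if it precedes $w$, and gives $s-1$ otherwise.
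- The two roots give $-(s-1)^2$.

Divide the relation by this product, and put $\kappa=(\eta+1)/(\eta-1)$. Inserting $\xi_u$ multiplies the product by $1$ for $u=v$, by $-1$ for $u=w$, by $\kappa$ for a leader, and by $-\kappa$ for a centre. The relation therefore becomes
$$\lambda_{1,v}-\lambda_{1,w}+\alpha\kappa+\sum_u\lambda_{2,u}F_u=0,\tag{4}$$
where $\alpha$ is a constant and $F_u$ is the corresponding quotient for $G_2$. If there is no $G_2$, setting $\eta=-1$ finishes the argument. Otherwise there are three cases.

(a) *The edge $e$ goes from a centre to a root.* Only the factor for the value of that centre changes. It is multiplied by $F$, which is one of $0$, $(1-s)^{\pm1}$ and $(1-1/s)^{\pm1}$. Every $F_u$ is $\pm F$ or $\pm\kappa F$. At $\eta=-1$, equation (4) says that $\lambda_{1,v}-\lambda_{1,w}$ is a constant multiple of $F$. Since $F$ is zero or nonconstant, this difference is zero.

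(b) *The edge $e$ is added from a leader to another centre.* The two centres of that leader must now carry the same mark. Their factor $(\eta-1)^2$ becomes $\pm(\eta^2-1)$ if $u$ lies in one of the two stars, and $\eta^2+1$ otherwise. So every $F_u$ is $\pm\kappa$, $\pm(\kappa^2+1)/2$ or $\pm\kappa(\kappa^2+1)/2$. Evaluate (4) at $\kappa=\sqrt{-1}$ and at $\kappa=-\sqrt{-1}$, and add the results.

(c) *The edge $e$ is deleted from a leader $b$ to its centre.* The factor $\eta-1$ of that star becomes $(s-1)(\eta/s-1)$ if $u=b$, and a multiple of $1+s$ otherwise. So $\kappa$ and all the $F_u$ vanish at $s=\eta=-1$.

In each case $\lambda_{1,v}=\lambda_{1,w}$, as required.

Finally, $V\setminus W$ lies in the first two layers. The systems built in Lemma 1 therefore have at most three layers, which proves the last assertion. $\square$

### 4.2 Axioms that compare three systems

Call a comparison *independent* if the indicator vectors of its edge sets are affinely independent. A line contains at most two vertices of a cube, so every comparison of at most three systems is independent. Other examples are a chain $G_1\subset\dots\subset G_p$, and a system together with several one-edge modifications of it.

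The next proof uses coverings and large girth, which are familiar tools for lower bounds in distributed computing [1,5].

**Theorem 3.** *For every $k\ge1$ there is a score $f\ne\mathrm{Sat}$ that satisfies the global properties and every local axiom of size at most $k$ that Sat satisfies and that applies only to independent comparisons. This includes all such axioms of arity at most three. The score differs from Sat only on the copies of one four-layer system.*

*Proof.* Take four layers of $14k$ actors each, with all edges between consecutive layers. Colour half of each layer $+1$ and the other half $-1$. Every finite graph has finite coverings of arbitrarily large girth, by the residual finiteness of free groups. Let $\Gamma$ be a covering of girth greater than $2k+8$, with the orientations and colours lifted. Each non-source of $\Gamma$ has $7k$ predecessors of each colour, and each actor in the first three layers has $14k$ successors.

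Let $G^*$ consist of $(k+1)|\Gamma|$ disjoint copies of $\Gamma$, with a single actor of the fourth layer removed. The number of actors is odd. For $u\in L_3$, let $\delta(u)$ be the outdegree of $u$ minus the mean outdegree in $L_3$. Set $\delta=0$ elsewhere. Then $\delta\neq0$, and $\mathrm{Sat}+\varepsilon\delta$ has the global properties.

Consider an independent comparison that contains $G^*$ and has $|U|\le k$. Every non-source is reached by a directed path from a source whose earlier actors lie outside $U$, and every source has a successor outside $U$. Hence all the $G_i$ have the same layers. By Lemma 1, it suffices to find $W$ such that $\mathcal T_W$ contains every table supported on $U\cap L_3$. We may enlarge $U$ for this purpose.

*Step 1: preparing $U$.* While some actor outside $U$ has two neighbours in $U$ in $G^*$, add it to $U$. By the girth condition, each addition reduces the number of components induced by $U$. We therefore stop with $|U|<2k$.

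For each $a\in U\setminus L_4$, choose a successor $r_a$ that lies on no path of length at most four from $a$ to another actor of $U$. There is at most one such path for each other actor, so the choice is possible. Call $r_a$ the *reader* of $a$. Let $A$ consist of the readers and the non-sources of $U$. By these choices:

- the readers are distinct and lie outside $U$;
- the only predecessor of $r_a$ in $U$ is $a$;
- the sets $P(j)\setminus U$, for $j\in A$, are pairwise disjoint and contain no reader.

Let $W$ consist of $U$ and its descendants. In $G^*$ there is at most one directed path between two actors, so each actor has fewer than $2k$ predecessors in $W$. Also, two actors share at most one predecessor, and $|A|<4k$.

*Step 2: isolating one marking.* Let $\rho$ be a marking supported on $A$. Give the value $\rho_j$ to the actors of $P(j)\setminus W$ whenever $\rho_j\neq0$. Give every other actor outside $W$ its colour. Call the resulting vector $z$.

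A non-source that is not marked by $\rho$ has fewer than $6k$ predecessors that lie in $W$ or were recoloured. So both values occur among its predecessors outside $W$. In particular, the initial vector $z$ produces the final vector $z$, and $z$ is a scenario.

This scenario is adjustable. Indeed, each intact copy of $\Gamma$ that misses $U$ has vote sum $0$, and reversing one actor of its last layer changes the sum to $2$ or $-2$. The other copies contain at most $(k+1)|\Gamma|$ actors, so all the required sums can be reached.

Let $\Phi^\sigma$ be the table given by the inner sum of (2) at $s=2$, with compatibility required only of predecessors in $W$. For our scenario, (2) is the sum of the $\Phi^\sigma$ with $\sigma_j\in\{0,\rho_j\}$ for all $j$. Lemma 2 and induction on the number of marked actors give $\Phi^\sigma\in\mathcal T_W$ for every marking $\sigma$ supported on $A$.

*Step 3: computing the tables.* Choose any values $y$ on $U\setminus L_4$ and any marks $\sigma$ on the non-sources of $U$. Give each reader $r_a$ the mark $y_a$, which forces $a$ to have the value $y_a$.

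By Step 1, no actor of $W\setminus U$ is constrained twice, and no reader is constrained. Each of these actors thus contributes a nonzero factor that is independent of $i$ and $u$. Up to a nonzero constant, $\Phi^\sigma$ is the table
$$\xi_u\cdot\big[\,G_i\text{ has no edge }(a,j)\text{ inside }U\text{ with }\sigma_j=-y_a\,\big].\tag{5}$$
Here $\xi_u$ is as in Lemma 3, except that $\xi_u=1/3$ for an unmarked $u\in L_4$, whose value has been summed out.

*Step 4: isolating one actor and one edge.* Fix $v\in U\cap L_3$. With no marks on $U$, subtract two tables (5) that differ only in $y_v$. This shows that $[u=v]$ belongs to $\mathcal T_W$.

Now let $e=(a,j)$ be a pair of actors of $U$ in consecutive layers. Take $y_a=-1$ and all other values $1$. Take $\sigma_j=1$ and no other marks on $U$. The bracket in (5) is then $[e\notin G_i]$. In each of the following cases we obtain two tables with this same bracket, with opposite $\xi_v$, and with all other $\xi_u$ equal.

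- If $j\notin L_3$, give all of $U\cap L_2$ the value $y_v$. Compare $\sigma_v=0$ with $\sigma_v=y_v$.
- If $j\in L_3\setminus\{v\}$, compare $y_v=1$ with $y_v=-1$.
- If $j=v$, give all of $U\cap L_2$ the mark $1$. Compare this with the choice obtained by reversing $\sigma_v$ and all the values on $U\cap L_2$.

Subtraction shows that $[u=v]\,[e\notin G_i]$ belongs to $\mathcal T_W$. By affine independence, the constant function and the functions $[e\notin G_i]$ span all functions of $i$. So $\mathcal T_W$ contains every table supported on $U\cap L_3$. $\square$

## 5 Properties and axiomatization for Sat in OLFM systems

A *new edge* for $G$ is a pair $e=(a,j)\notin E(G)$ with $a$ in the layer just above $j$. Adding it preserves the layers. Write
$$\Delta_ef_G(u)=f_{G+e}(u)-f_G(u).$$
The operators for different new edges commute. We omit $G$ when it is clear.

**Definition 4.** We consider the following properties of a score $f$. In each of them, $e=(a,j)$ is a new edge.

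1. **Symmetry:** if $P(u)=P(u')$ and $S(u)=S(u')$, then $f(u)=f(u')$.
2. **Dummy property:** if $u$ is a relay, then $f(u)=2^{n-1}$.
3. **Equal gain:** if $a$ is a source, then $\Delta_ef(a)=\Delta_ef(j)$.
4. **Horizontal neutrality:** if $a$ is a source and $h\in P(j)$, then $\Delta_ef(h)=-\Delta_ef(a)$.
5. **Redundancy:** if $a$ and some $a'\in P(j)$ are relays of the same actor, then $\Delta_ef(u)=0$ for every $u$.
6. **Averaging:** if $P(i)=\{b,b'\}$ with $b\neq b'$, then $2f_G(u)=f_{G-(b,i)}(u)+f_{G-(b',i)}(u)$ for every $u\ne i$.
7. **Joint gain:** let $e'=(a',j')$ be a new edge into another actor of the layer of $j$.
   - If $a=a'$ or $P(j)\cap P(j')\ne\emptyset$, then $\Delta_e\Delta_{e'}f(j)=\Delta_e\Delta_{e'}f(j')$.
   - If $a\in P(j')$, then $\Delta_e\Delta_{e'}f(j)=-\Delta_e\Delta_{e'}f(j')$.

Properties 1–4 come from [2,3], with the dummy property in the form given in [8]. Here $j$ may be a mediator.

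Redundancy says that hearing the same opinion twice changes nothing. Averaging says that, for everyone else, an actor with two advisers might as well copy one of them at random. Joint gain concerns the part of the gain that arises only when two edges are both added. The two receivers get equal amounts if they share an old or a new adviser. They get opposite amounts if the new adviser of one is an old adviser of the other.

All seven properties are local axioms of size at most four, order at most two and arity at most four.

**Theorem 4.** *On OLFM systems, Sat satisfies properties 1–7 and normalization.*

*Proof.* Normalization is double counting, and symmetry follows from anonymity. The initial decision of a relay has no effect, which gives property 2.

Adding $e=(a,j)$ changes the final decisions only if
$$x_j=c_a=-c_h\quad\text{for all }h\in P(j).\tag{6}$$
By (1), $\Delta_e\mathrm{Sat}(u)=\frac12\sum_xx_u\,\Delta_eC(x)$. Since $c=x$ on sources, properties 3 and 4 follow. Under the hypothesis of property 5, condition (6) never holds.

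For property 6, fix all initial decisions except $x_i$. As $x_i$ takes its two values, $c_i$ takes the values $c_b$ and $c_{b'}$ once each. Summing over the other decisions gives the identity.

For property 7, neither edge affects the layer above $j$ and $j'$. So $\Delta_e\Delta_{e'}C(x)\ne0$ requires (6) for both edges. This forces $x_j=x_{j'}$ under the first hypothesis, and $x_j=-x_{j'}$ under the second. $\square$

**Theorem 5.** *On OLFM systems, Sat is the only score that satisfies properties 1–7 and normalization. The same holds on the class of systems with any prescribed layers $L_1,\dots,L_\ell$.*

*Proof.* Fix the layers. A system is then a choice, for each non-source, of a nonempty predecessor set in the previous layer. Any two choices for one actor are connected by single additions and deletions.

Let $f$ satisfy the properties, and put $g=f-\mathrm{Sat}$. By Theorem 4, $g$ satisfies properties 1 and 3–7, vanishes on relays, and has sum zero in each system. Because of the zero sum, averaging also holds for $u=i$. We show that $g=0$.

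*Claim 1. If $j\ne j'$ are non-sources in the same layer, then $g(j)$ does not depend on $P(j')$.*

Let $L$ be the previous layer, and fix all other predecessor sets. Write $g_{X,X'}$ for $g$ when $P(j)=X$ and $P(j')=X'$. For nonempty $Y,Y'\subseteq L$, define
$$\mu_u(Y,Y')=\sum_{X\supseteq Y,\ X'\supseteq Y'}(-1)^{|X\setminus Y|+|X'\setminus Y'|}\,g_{X,X'}(u).$$
Möbius inversion gives $g_{X,X'}(u)=\sum_{Y\supseteq X,\,Y'\supseteq X'}\mu_u(Y,Y')$.

Suppose that $Y$ and $Y'$ are proper subsets, and choose $a\in L\setminus Y$ and $a'\in L\setminus Y'$. Then $\mu_u(Y,Y')$ is a signed sum of terms $\Delta_{(a,j)}\Delta_{(a',j')}g_{X,X'}(u)$ with $X\supseteq Y$ and $X'\supseteq Y'$. The signs do not depend on $u$. Joint gain now has two consequences.

- If $Y'\ne L\setminus Y$, then either the sets meet or we can choose $a=a'$. Hence $\mu_j(Y,Y')=\mu_{j'}(Y,Y')$.
- If $Y'\ne Y$, then we can choose $a\in Y'$ or $a'\in Y$. Hence $\mu_j(Y,Y')=-\mu_{j'}(Y,Y')$.

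So both coefficients vanish unless $Y'$ is $Y$ or $L\setminus Y$. In these two cases, write
$$\alpha=\mu_j(Y,Y)=\mu_{j'}(Y,Y),\qquad \beta=\mu_j(Y,L\setminus Y)=-\mu_{j'}(Y,L\setminus Y).$$

Take $b\in Y$ and $b'\in L\setminus Y$. Apply averaging to $P(j')=\{b,b'\}$, and invert in the first coordinate. We obtain $\sum_{Y'}\mu_u(Y,Y')=0$, where $Y'$ ranges over the sets that contain exactly one of $b,b'$. For $u=j$ this reads $\alpha+\beta=0$, and for $u=j'$ it reads $\alpha-\beta=0$. Thus $\mu_j$ vanishes on all pairs of proper subsets.

It follows that $\Delta_e\Delta_{e'}g(j)=0$ for all new edges $e$ into $j$ and $e'$ into $j'$. So $\Delta_{e'}g(j)$ does not depend on $P(j)$. It is zero when $j$ is a relay, which proves the claim.

*Claim 2. If $b$ is a source and $e,e'$ are new edges into distinct actors $j,j'\in L_2$, then $\Delta_e\Delta_{e'}g(b)=0$.*

The function $g'=\Delta_{e'}g$ satisfies properties 3 and 4 for edges into $j$, and $g'(j)=0$ by Claim 1. Starting from any $P(j)$, add $(b,j)$ if it is missing, and then add the other missing edges into $j$. By properties 3 and 4, no step changes $g'(b)$. We always end at $P(j)=L_1$, so $g'(b)$ does not depend on $P(j)$.

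Call a layer $L_t$ with $t\ge2$ *narrow* in a system if it splits into at most two classes, each of which is a single actor or a set of relays of one actor.

*Claim 3. In any system, $g$ vanishes on all layers below a narrow layer.*

We use downward induction on the index $t$ of the narrow layer. There is nothing to prove for $t=\ell$. Choose a representative of each class. By redundancy, we can replace the predecessors of each actor of $L_{t+1}$ by their representatives without changing $g$. By averaging, $g$ is then a linear combination of its values on systems in which every actor of $L_{t+1}$ is a relay of a representative. In these systems $g$ vanishes on $L_{t+1}$, and $L_{t+1}$ is narrow.

*Claim 4. The function $g$ vanishes on $L_3\cup\dots\cup L_\ell$.*

Suppose not. For a set $J$ of non-sources and one new edge $e_j$ into each $j\in J$, write $\nabla=\prod_{j\in J}\Delta_{e_j}$. Choose $J$ as large as possible subject to $\nabla g_G(v)\ne0$ for some system $G$, some such edges, and some $v$ below $L_2$. The empty set qualifies, so this choice is possible.

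Let $u\in L_t$, with $t\ge3$, be any actor for which $\nabla g_G(u)\ne0$. By maximality, this value does not change when we alter the predecessor sets of non-sources outside $J$. We deduce three facts.

- The actor $u$ lies in $J$. Otherwise we could make it a relay.
- No other actor of $L_t$ lies in $J$, by Claim 1.
- Each of $L_2,\dots,L_{t-1}$ contains at least two actors of $J$. Otherwise we could make all actors of that layer outside $J$ into relays of one actor. The layer would then be narrow in every system occurring in $\nabla g_G(u)$, contrary to Claim 3.

Thus $L_t$ is the first layer that contains exactly one actor of $J$, and $u$ is that actor. This determines $u$, so $u=v$.

Moreover, $J$ contains two actors of $L_2$. By Claims 1 and 2, $\nabla g_G$ vanishes on $L_2$ and on $L_1$. Hence $v$ is the only actor at which $\nabla g_G$ is nonzero, which contradicts the zero sum.

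*Claim 5. The function $g$ vanishes on $L_2$.*

Fix $j\in L_2$ and the predecessor sets below $L_2$. By Claim 1, $g(j)$ is a function $\gamma(X)$ of $X=P(j)$. The dummy property and averaging give $\gamma(X)=0$ for $|X|\le2$. Suppose that $\gamma$ vanishes on all sets smaller than $X$, and take distinct $a,b,h\in X$.

Let $G$ be the system in which $P(j)=X\setminus\{a,b\}$ and all other actors of $L_2$ are relays of $h$. Put $e=(a,j)$ and $e'=(b,j)$. Then $\Delta_eg_G$ vanishes on all non-sources. By properties 3 and 4, it also vanishes on $X\setminus\{b\}$. The remaining sources, including $b$, have no successors in $G$ or in $G+e$. Symmetry and the zero sum therefore give $\Delta_eg_G(b)=0$.

Now compute $g_{G+e+e'}(b)-g_G(b)$ in two ways, using properties 3 and 4. Adding $e$ first gives $0+\gamma(X)$. Adding $e'$ first gives $0-\gamma(X)$. Hence $\gamma(X)=0$.

It remains to treat the sources. Since $g$ vanishes on $L_2$, the argument of Claim 2 applies to $g$ itself. It shows that the values of $g$ on sources do not depend on the edges into $L_2$. When all these edges are present, the sources are symmetric. Their values are then equal and add up to zero, so $g=0$. $\square$

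Theorems 2, 3 and 5 combine as follows.

**Corollary 1.** *Among the axiomatizations of Sat on all OLFM systems that consist of global properties and local axioms of bounded size, the least possible maximum order is two and the least possible maximum arity is four. One axiomatization attains both.*

## 6 Concluding remarks

For local axioms of bounded size, the first layer of mediators makes a second edge necessary, and further layers require no further edges. Theorem 3 also shows that joint gain cannot be dropped from Theorem 5, since it is the only property of arity four. We do not claim that the other properties are logically independent. Subtracting $2^{n-1}$ from all scores turns each result into one about the Banzhaf value, whose axiomatization on OLFM systems was suggested in [8].

Apart from the three global properties, the lower bounds do not cover axioms that depend on the total number of actors or on the absolute size of the excess scores. The example in Theorem 3 has four layers, and we leave open whether arity three suffices when only three layers are allowed. It also remains open whether local axioms of bounded size suffice when mediators and followers yield to a qualified majority of their predecessors [2,8]. Both joint gain and redundancy rely on unanimity.
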